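\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\CV}{\mathcal C_{\mathcal V}(\mathcal D)}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\Disc}{\mathrm{Disc}}
\title{Short Proofs of the Coverage and Size Guarantees for Repro-Samples Rank Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A confidence set for a ranking is useful when it covers the true ranks and is small enough to compute. Chandra and Xie (2025) construct such sets by the repro samples method, and give a coverage theorem, an extension to a Monte Carlo candidate set, and a bound on the expected size of that set. This article gives a self-contained treatment of all three. The known proof of the coverage theorem is a single inclusion of events. We prove that theorem in full, but we have not found an essentially simpler argument for it. Our simplification concerns the size bound, the one result with a long proof. We replace its four auxiliary lemmas by a tail bound for a single pair of populations, and remove two of its three assumptions. We also prove a corrected form of the extension, whose stated exponential error term can fail in a boundary case.
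\end{abstract}

Key words: Rank inference; Repro samples method; Candidate set; Inversions; Finite-sample coverage.

\section{Introduction}

Hospitals, schools and teams are ranked from noisy data, so a reported ranking should come with the set of other rankings that the data allow. \citet{cx}, referred to below as CX, build such a set by simulating the noise of the model. This paper asks how little is needed to prove their guarantees.

Consider $K\ge2$ populations with distinct unknown scores $\bm\theta^{(0)}\in\Theta\subseteq\mathbb R^K$. A score vector $\bm\theta$ has ranks
\[
\mathcal S(\bm\theta)=(r_1,\dots,r_K),\qquad r_k=1+\sum_{i\ne k}\mathbb I(\theta_i\le\theta_k),
\]
and the target is the permutation $\bm R^{(0)}=\mathcal S(\bm\theta^{(0)})$. The formula in CX omits the leading $1$, which their rank space and their inequalities both require.

\subsection{Challenges in the Analysis}

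The main technical difficulty is to bound the probability that a simulated score vector has a given ranking. Such a ranking reverses many pairs, and the reversals are dependent. CX control them together in their Lemmas 4--7, using an event on which the estimated gaps are large, a sum over exceptional sets of pairs, an edge coloring and H\"older's inequality. A second difficulty is that the simulated rankings share one data set, so they are independent only conditionally.

\subsection{Main goal of the paper}

We aim to prove the coverage theorem of CX (their Theorem 1), its extension to the refined set (their Corollary 1) and the size bound (their Lemma 3) directly from the definitions. No result of CX is used in the proofs.

\subsection{Existing Approaches}

The coverage argument is that of \citet[Theorem 1]{xw22}: when the realized noise lies in a prescribed region, it certifies that the true parameter belongs to the confidence set. \citet[Section 2.3]{xw24} extend it to the type of model used here, and \citet{ml} give an earlier argument of this kind. Rank intervals obtained by counting the populations known to lie below and above a given one appear in \citet{klein} and \citet{mogstad}. CX combine these two ideas.

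For candidate sets in sparse regression, \citet{wxz} bound the probability of missing the truth by a geometric term plus an arbitrarily small constant. For permuted regression, \citet{oi} obtain a bound inversely proportional to the number of draws, and also bound the expected size of their candidate set. Our counterexample uses the known slow decay of the missing mass of a distribution with infinite support \citep{bk}.

Comparing the number of inversions of a permutation with the distances its entries move goes back at least to \citet{dg}, and bounds on those distances are used in noisy sorting \citep{bm}. The use of disjoint pairs to gain independence is taken from CX. The step we add is to select the \emph{longest} inversion.

\subsection{Main Contributions}

First, we give a much shorter proof of the size bound, with its original constants and without the assumptions on the estimator and on independence. Second, when independence is retained, we improve the exponent by a factor of at least $K-1$. Third, we correct the coverage bound for the refined set. We claim no new idea for Theorem~\ref{thm}: our proof is the known argument in condensed form.

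\subsection{Sample Data and Model Setup}

The data $\D$ come with unobserved noise $\bm U$, which has a known law $F_{\bm U}$ on a subset $\mathcal U$ of a Euclidean space. We assume that a known map $H$ satisfies
\begin{equation}\label{model}
\bm R^{(0)}=\mathcal S\big(H(\D,\bm U)\big).
\end{equation}
This holds in particular when $\bm\theta^{(0)}=H(\D,\bm U)$. The repro samples $\mathcal V=\{\bm U^{\star(1)},\dots,\bm U^{\star(m)}\}$ are i.i.d.\ from $F_{\bm U}$ and independent of $(\D,\bm U)$. They give scores $\bm\theta^{\star(b)}=H(\D,\bm U^{\star(b)})$ and ranks $\bm R^{\star(b)}=\mathcal S(\bm\theta^{\star(b)})$. We drop $b$ for a generic draw. As in CX, the events considered are taken to be measurable.

\subsection{Notations}

Let $S_K$ be the set of permutations of $[K]=\{1,\dots,K\}$, and let $\bm R|_{\I}=(r_k)_{k\in\I}$ for $\I\subseteq[K]$. For the analysis, label the populations so that $\theta^{(0)}_1<\dots<\theta^{(0)}_K$, and let $\Delta>0$ be the smallest gap between these scores. An \emph{inversion} of $\bm R\in S_K$ is a pair $(i,j)$ with $i<j$ and $r_i>r_j$. Its \emph{length} is $j-i$, and $\inv(\bm R)$ is the number of inversions.

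\section{Methodology and Theories}

\subsection{Level $1-\alpha$ Confidence Set}

\textbf{Rank confidence set:} Fix a measurable map $T$ and Borel sets $B_\alpha(\bm\theta)$. Let $\mathcal N_k^-(\D,\bm u)$ and $\mathcal N_k^+(\D,\bm u)$ be the sets of indices $i$ for which $H(\D,\bm u)_i$ is, respectively, strictly below and strictly above $H(\D,\bm u)_k$. The set $\Gamma^{\I}_\alpha(\D)$ consists of the vectors $\bm R|_{\I}$, with $\bm R=\mathcal S(\bm\theta)$ and $\bm\theta\in\Theta$, for which some $\bm u\in\mathcal U$ satisfies
\begin{equation}\label{gamma}
T(\bm u,\bm\theta)\in B_\alpha(\bm\theta),\qquad
|\mathcal N_k^-(\D,\bm u)|+1\le r_k\le K-|\mathcal N_k^+(\D,\bm u)|\quad(k\in\I).
\end{equation}
This is equation (10) of CX, with $\bm\theta$ ranging over $\Theta$ as in their Algorithm 1.

\textbf{Finite-sample validity:} Write $A=\{T(\bm U,\bm\theta^{(0)})\in B_\alpha(\bm\theta^{(0)})\}$.

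\begin{theorem}[Theorem 1 of CX]\label{thm}
Under \eqref{model}, for every $\I\subseteq[K]$,
\[
\Pb\big(\bm R^{(0)}|_{\I}\in\Gamma^{\I}_\alpha(\D)\big)\ge\Pb(A).
\]
In particular, if $\Pb\{T(\bm U,\bm\theta)\in B_\alpha(\bm\theta)\}=1-\alpha$ for every $\bm\theta$, the coverage is at least $1-\alpha$. If this probability is at least $(1-\alpha)(1+o(\delta'))$, so is the coverage.
\end{theorem}

\begin{proof}
Take $(\bm\theta,\bm u)=(\bm\theta^{(0)},\bm U)$. By \eqref{model}, the ranks of $H(\D,\bm U)$ form the permutation $\bm R^{(0)}$, so both ends of the interval in \eqref{gamma} equal $r_k^{(0)}$. The remaining condition in \eqref{gamma} is the event $A$.
\end{proof}

\textbf{Interpretation:} The exact and approximate statements are the same inequality. Section~\ref{geom} shows that it can be an equality.

\subsection{Refined confidence set using a candidate set}

\textbf{Construction:} Fix an estimator $\hat{\bm\theta}=\hat{\bm\theta}(\D)$ and a budget $c>0$. CX define
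\begin{gather*}
\Disc(\D,\bm\theta)=\sum_{i\ne j}\mathbb I\{(\hat\theta_i-\hat\theta_j)(\theta_i-\theta_j)<0\},\\
\CV=\{\bm R^{\star(b)}:\ b\le m,\ \Disc(\D,\bm\theta^{\star(b)})<c\},
\end{gather*}
and the refined set $\tilde\Gamma^{\I}_\alpha(\D)=\Gamma^{\I}_\alpha(\D)\cap\{\bm R|_{\I}:\bm R\in\CV\}$.

\textbf{Neighborhood condition:} Their assumption (A1) is that $\mathcal S(H(\D,\cdot))=\bm R^{(0)}$ on a neighborhood $Q_n(\bm U)$ of $\bm U$ in $\mathcal U$, with $\Pb\{\bm U^\star\in Q_n(\bm U)\}\ge c_n>0$. Put
\[
q_n=\Pb\{\Disc(\D,\bm\theta^{(0)})<c\},\qquad p=\Pb(\bm R^\star=\bm R^{(0)}\mid\D,\bm U).
\]

\begin{corollary}\label{refined}
Under \eqref{model},
\begin{equation}\label{general}
\Pb\big(\bm R^{(0)}|_{\I}\in\tilde\Gamma^{\I}_\alpha(\D)\big)\ge\Pb(A)-(1-q_n)-\E\big[\mathbb I_A(1-p)^m\big].
\end{equation}
Suppose further that one of the following holds:
\begin{enumerate}
\item[(a)] $1-q_n\le\zeta$, and $p\ge c_n>0$ almost surely on $A$;
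\item[(b)] $1-q_n<\zeta$, and \textup{(A1)} holds.
\end{enumerate}
Then there is $c_0>0$ such that, for all $m\ge1$,
\begin{equation}\label{expo}
\Pb\big(\bm R^{(0)}|_{\I}\in\tilde\Gamma^{\I}_\alpha(\D)\big)\ge\Pb(A)-\zeta-e^{-c_0m}.
\end{equation}
\end{corollary}

The proof is in the Appendix.

\textbf{Interpretation:} CX state \eqref{expo} under (A1) and $1-q_n\le\zeta$. Their proof bounds an expectation of the form $\E(1-p)^m$ above by $(1-\E p)^m$, whereas Jensen's inequality gives the reverse. Part (a) recovers their statement when (A1) is assumed conditionally on the data and noise. Part (b) recovers it whenever $\zeta>1-q_n$, with a constant that is not explicit. For $\zeta=1-q_n$, Section~\ref{geom} shows that there may be no $c_0$ independent of $m$.

\subsection{Expected size of the sub-Gaussian candidate set}

In this subsection $\bm\theta^\star$ has no ties almost surely, as CX assume in proving their Lemma 6. Define the repro errors
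\[
\delta_{ij}=(\theta_i^\star-\theta_j^\star)-(\theta_i^{(0)}-\theta_j^{(0)}).
\]
A ranking with many inversions has a long one, and a long inversion reverses a large gap between true scores. Hence one pair is enough to show that the ranking is unlikely.

\begin{lemma}\label{size}
Suppose that $\E e^{t\delta_{ij}}\le e^{t^2\tau^2/2}$ for some $\tau>0$, all $t\in\mathbb R$ and all $i\ne j$. Put $\kappa=\Delta^2/(2\tau^2)$. Then, with $w=K-1$,
\begin{align}
\Pb(\bm R^\star=\bm R)&\le e^{-\kappa\,\inv(\bm R)/w}\qquad(\bm R\in S_K),\label{point}\\
\E|\CV|&\le\sum_{\bm R\in S_K}\min\big\{1,\ m\,e^{-\kappa\,\inv(\bm R)/w}\big\}.\label{sum}
\end{align}
If the errors $\delta_{ij}$ over any family of disjoint pairs are also mutually independent, both bounds hold with $w=1$. The same statements hold with hypotheses and conclusions conditional on $\bm U$.
\end{lemma}

The right side of \eqref{point} is the unnormalized weight of a \citet{mallows} model centered at the true ranking.

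\textbf{The bound in its original form:} CX make three assumptions.
\begin{enumerate}
\item[(B1)] The errors of the estimated gaps are sub-Gaussian with proxy at most $\bar v_n^2$.
\item[(B2)] Given $\bm U$, each $\delta_{ij}$ is centered and sub-Gaussian with proxy at most $\tau^2$.
\item[(B3)] Given $\bm U$, the errors $\delta_{ij}$ over disjoint pairs are independent. We read this as mutual independence, which is how their proof uses it.
\end{enumerate}
Their bound involves the edge-coloring constant $w_0$ of the graph of all pairs. The $K-1$ pairs through one population need different colors, so $w_0\ge K-1$. With $N=\binom K2$, let
\begin{gather*}
g(\bm R)=\frac1{2N}\sum_{i<j}\mathbb I\{(\hat\theta_i-\hat\theta_j)(r_i-r_j)<0\},\qquad
\tilde g_n=\frac{w_0\tau^2}{\Delta^2N}\log(mM),\\
M=e^{c/2}\Big(\frac c2+1\Big)\Big(\frac c2\Big)^{c/2}\Big(1+c+c^2e^{-\Delta^2/(8\bar v_n^2)}\Big).
\end{gather*}
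As in their statement, $\tilde g_n$ is taken to be positive. This is automatic for $c\ge2$.

\begin{corollary}[Lemma 3 of CX, under fewer assumptions]\label{original}
Under \textup{(B2)} alone, for any $w_0\ge K-1$ and any $\bar v_n>0$,
\begin{equation}\label{cxbound}
\E|\CV|\le\big|\{\bm R\in S_K:g(\bm R)\le\tilde g_n\}\big|
+\sum_{\bm R:\,g(\bm R)>\tilde g_n}\exp\Big\{-\frac{\Delta^2N}{w_0\tau^2}\big(g(\bm R)-\tilde g_n\big)\Big\}.
\end{equation}
Under \textup{(B2)} and \textup{(B3)}, this holds for every $w_0\ge1$.
\end{corollary}

The right side of \eqref{cxbound} has the same value for every $\hat{\bm\theta}$ without ties. If $\hat{\bm\theta}$ can have ties, that side is random and is read in expectation. Both results are proved in the Appendix.

\textbf{Interpretation:} CX count reversals from the estimated ranking, which obliges them to control the estimator. We count them from the true ranking. A sum over all of $S_K$ does not depend on which ranking is the center, so (B1) is unnecessary. Using one pair then removes (B3), the coloring and H\"older's inequality.

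\section{Case Studies}

\subsection{Independent Gaussian Populations}

Let $Y_k=\theta_k^{(0)}+s_kU_k$, with known $s_k>0$ and independent standard normal $U_k$, and let $H(\bm y,\bm u)_k=y_k-s_ku_k$. This is Example 2.1 of CX. Given $\bm U$, the error $\delta_{ij}$ has mean $s_iU_i-s_jU_j$, which is almost surely nonzero. Thus (B2) fails here.

Unconditionally, the variables $\theta_k^\star-\theta_k^{(0)}=s_k(U_k-U_k^\star)$ are independent $N(0,2s_k^2)$. Lemma~\ref{size} therefore applies with $w=1$ and $\tau^2=2\max_{i\ne j}(s_i^2+s_j^2)$. For $K=2$, the reversed ranking has probability $\Phi(-\sqrt{2\kappa})=e^{-\kappa(1+o(1))}$ as $\kappa\to\infty$, where $\Phi$ is the standard normal distribution function. So no constant $w<1$ is possible in \eqref{point}.

\subsection{A Location Model with Geometric Noise}\label{geom}

Take $K=3$, $\I=[3]$, $\Theta=\mathbb R^3$ and $\bm\theta^{(0)}=(-\frac12,0,\frac12)$. For $0<\alpha<1$, let $U$ have probabilities $\pi_j=\alpha(1-\alpha)^j$ on $\mathcal U=\{0,1,2,\dots\}$, and set
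\[
\bm Y=\bm\theta^{(0)}+(0,U,0),\quad H(\bm y,u)=\bm y-(0,u,0),\quad T(u,\bm\theta)=u,\quad B_\alpha=\{1,2,\dots\}.
\]
The vector $H(\bm Y,u)=(-\frac12,U-u,\frac12)$ has no ties, and it has the true ranking exactly when $u=U$. Hence $\Gamma_\alpha^{\I}(\D)$ covers exactly on $A=\{U\ge1\}$, which has probability $1-\alpha$. Theorem~\ref{thm} is an equality.

Condition (A1) holds with $Q_n(u)=\{u\}$, which is open in $\mathcal U$, and $c_n=\sum_j\pi_j^2$. Take $\hat{\bm\theta}=\bm Y$ and $c=7$. Since $\Disc\le6$, we have $q_n=1$ and may take $\zeta=0$. The refined set covers exactly when $U\ge1$ and some draw equals $U$, so its coverage is
\[
1-\alpha-\sum_{j\ge1}\pi_j(1-\pi_j)^m.
\]
Given $c_0>0$, choose $j\ge1$ with $1-\pi_j>e^{-c_0}$. The $j$th term alone exceeds $e^{-c_0m}$ for all large $m$. Thus \eqref{expo} fails for every fixed $c_0>0$.

\section{Conclusion}

Coverage of the repro-samples rank set follows by substituting the true parameter and the realized noise into its definition, and we see no step in that argument to remove. The size of the candidate set is controlled by one inversion of each ranking, which gives a shorter proof under weaker assumptions. The Monte Carlo loss in coverage depends on the conditional probability of drawing the true ranking, and need not decay exponentially.

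\section{Appendix}
\subsection*{Proofs}

\begin{proof}[Proof of Corollary~\ref{refined}]
Let $G=\{\Disc(\D,\bm\theta^{(0)})<c\}$. The discordance depends on $\bm\theta$ only through $\mathcal S(\bm\theta)$, so on $G$ every draw with ranking $\bm R^{(0)}$ is accepted. By the proof of Theorem~\ref{thm}, the refined set therefore covers on $A\cap G$ unless all $m$ draws miss $\bm R^{(0)}$. Given $(\D,\bm U)$, they all miss with probability $(1-p)^m$. Since $\Pb(A\cap G)\ge\Pb(A)-(1-q_n)$, this proves \eqref{general}.

In case (a), $(1-p)^m\le e^{-c_nm}$ on $A$, so take $c_0=c_n$.

In case (b), $\bm U$ lies almost surely in the support of $F_{\bm U}$. Each of its neighborhoods then has positive mass, so $p>0$ almost surely. By dominated convergence, there is $m_0\ge1$ such that $\E(1-p)^m\le\zeta-(1-q_n)$ for all $m\ge m_0$. Take $c_0=\zeta/m_0>0$. For $m\ge m_0$, \eqref{expo} follows from \eqref{general}. For $m<m_0$, we have $e^{-c_0m}\ge1-\zeta$, so the right side of \eqref{expo} is at most zero.
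\end{proof}

\begin{proof}[Proof of Lemma~\ref{size}]
For $i<j$, we have $\theta_j^{(0)}-\theta_i^{(0)}\ge(j-i)\Delta$. Markov's inequality for $e^{t\delta_{ij}}$, with $t=(j-i)\Delta/\tau^2$, gives
\begin{equation}\label{pair}
\Pb(\theta_i^\star>\theta_j^\star)\le\Pb\{\delta_{ij}\ge(j-i)\Delta\}\le e^{-\kappa(j-i)^2}.
\end{equation}
Fix $\bm R\in S_K$. If it has no inversion, \eqref{point} is trivial. Otherwise let $\ell$ be the greatest length of an inversion. An inversion is determined by its left end and its length, so $\inv(\bm R)\le(K-1)\ell\le(K-1)\ell^2$. Applying \eqref{pair} to one inversion of length $\ell$ gives
\[
\Pb(\bm R^\star=\bm R)\le e^{-\kappa\ell^2}\le e^{-\kappa\,\inv(\bm R)/(K-1)},
\]
which is \eqref{point}. A ranking belongs to $\CV$ only if one of the $m$ draws produces it, so
\[
\Pb\{\bm R\in\CV\}\le\min\{1,\ m\,\Pb(\bm R^\star=\bm R)\}.
\]
Summing over $\bm R$ gives \eqref{sum}.

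\emph{The improvement under independence.} Start with $J=[K]$. While $J$ contains an inversion of $\bm R$, choose one, $(i,j)$, of greatest length $\ell=j-i$, and delete $i$ and $j$ from $J$. Lengths always refer to the original labels.

Just before this deletion, no inversion in $J$ has the form $(h,i)$ or $(j,h)$, since then $(h,j)$ or $(i,h)$ would be a longer one. At most $\ell$ have the form $(i,h)$, at most $\ell$ have the form $(h,j)$, and $(i,j)$ has both forms. The deletion thus removes at most $2\ell-1\le\ell^2$ inversions.

Every inversion is eventually removed. The chosen pairs are disjoint, and their lengths satisfy $\sum_s\ell_s^2\ge\inv(\bm R)$. The event $\bm R^\star=\bm R$ reverses all of them, so independence and \eqref{pair} give
\[
\Pb(\bm R^\star=\bm R)\le\prod_se^{-\kappa\ell_s^2}\le e^{-\kappa\,\inv(\bm R)}.
\]
The same union bound gives \eqref{sum} with $w=1$.

Beyond the stated hypotheses, we used only that the draws have a common law. This remains true given $\bm U$, which proves the conditional statements.
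\end{proof}

\begin{proof}[Proof of Corollary~\ref{original}]
The discordance of a draw equals $4Ng(\bm R^\star)$ and is an even integer. If $c<2$, every candidate therefore has $g(\bm R)=0$ and is counted by the first term of \eqref{cxbound}.

Let $c\ge2$, so that $M\ge1$. Substituting $\tilde g_n$ shows that the right side of \eqref{cxbound} equals
\begin{equation}\label{rewrite}
\sum_{\bm R\in S_K}\min\big\{1,\ mM\,e^{-2N\kappa\,g(\bm R)/w_0}\big\}.
\end{equation}
Choose $\sigma\in S_K$ with $\hat\theta_{\sigma(1)}\le\dots\le\hat\theta_{\sigma(K)}$. Then $2Ng(\bm R)\le\inv(\bm R\circ\sigma)$, with equality when $\hat{\bm\theta}$ has no ties. The map $\bm R\mapsto\bm R\circ\sigma$ is a bijection of $S_K$, so \eqref{rewrite} is at least the right side of \eqref{sum} whenever $w\le w_0$. Now apply Lemma~\ref{size} given $\bm U$, with $w=K-1$ under (B2) or $w=1$ under (B2) and (B3), and take expectations.
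\end{proof}

\end{document}
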